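# A Log-Star Threshold for Optimistically Universal Online Learning from Unlabeled Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke and Wang (2024) showed that if a binary concept class has an infinite Littlestone tree but no infinite VCL tree, then each data process can be learned by a rule designed for its law, while no single rule learns them all. We determine exactly how much unlabeled data closes this gap. Suppose that by round $t$ the learner has $N(t)$ independent unlabeled trajectories of the process, and that the target is realizable on all trajectories together. For every such class, one rule is almost surely consistent under all processes if and only if $\sum_r 1/N(\tau_r)<\infty$, where $\tau_r$ is a tower of $r$ twos. Thus $\log^* t$ trajectories are too few, and $(\log^* t)^{1+\varepsilon}$ are enough. We give an equally exact test for every sublinear mistake bound that is at least logarithmic. For $O(\log t)$ mistakes, the critical number of trajectories is $\log\log t$. We then construct a class with an infinite VCL tree for which no budget $N$ suffices, even if the learner also sees all of its own future instances. Finally, we show that the log-star threshold is the same in the agnostic case.

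## 1 Introduction

Knowing that a problem is learnable is most useful when we also know which learner to run. In online learning under a data process, these two things can come apart. Instances $X_1,X_2,\dots$ are generated by an arbitrary stochastic process $\mathbb X$. In round $t$, the learner sees $X_t$, predicts a label $\hat Y_t$, and then observes $Y_t=f(X_t)$. It is consistent if its fraction of mistakes tends to zero almost surely. A rule is *optimistically universal* if it is consistent for all targets under every process for which some rule is (Hanneke, 2021).

Hanneke and Wang (2024) studied this notion for a general concept class $\mathcal H$. They proved that all processes are learnable exactly when $\mathcal H$ has no infinite VCL tree, and that a single rule learns them all exactly when $\mathcal H$ has no infinite Littlestone tree. Thresholds, halfspaces and many other familiar classes lie between these two conditions. For those classes, their positive result uses exact conditional probabilities of the process in every round. Their negative result concerns a learner that is told nothing about the process.

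It is natural to ask how far each result can be pushed toward the other. We measure knowledge of the process by the number of independent unlabeled runs of it that the learner has seen, and we answer three questions:

- How many runs does a single rule need in order to be consistent under all processes?
- How does this number depend on the desired mistake bound?
- Do sufficiently many runs make every concept class optimistically universally learnable?

The first two questions have exact answers, and the answers are the same for all classes between the two tree conditions. The negative result survives when the learner has $\log^*t$ complete runs by round $t$, and it fails just above that number. The reason is that for VC dimension $d$, a collection of $n$ runs protects an entire time interval, of any length, with failure probability $O(d/n)$. The length enters only logarithmically in the mistake bound, so each interval can be almost exponentially longer than the previous one. Our lower bound shows that a failure probability of order $1/n$ must be paid again at each step of this tower. The answer to the third question is no.

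Section 2 states the results and Section 3 gives examples. Section 4 answers the first two questions, Section 5 answers the third, and Section 6 treats the agnostic case.

### 1.1 More Related Work

Optimistically universal learning was introduced by Hanneke (2021). Blanchard (2022) gave an optimistically universal online rule for all measurable targets under bounded losses. The results that we sharpen are Theorems 9 and 10 of Hanneke and Wang (2024).

One line of work gives the learner information about the actual future instances. In transductive online learning, the whole sequence is known (Ben-David, Kushilevitz and Mansour, 1997). Hanneke and Wang (2026) determined the universal rates in that model, and the optimal rate is logarithmic for the classes between our two tree conditions. Raman and Tewari (2024) instead supply forecasts of the future instances. An independent run is a different resource, since it may share no point with the actual sequence.

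The closest model is that of Voitovych, Shetty, Golowich and Rakhlin (2026), who give the learner a simulator of the process and obtain online guarantees in terms of the VC dimension. Our learner has unconditional access to an exact simulator. Our contribution is the exact number of draws needed for almost sure guarantees, including for classes of infinite VC dimension. To our knowledge, no such characterization was known, even for thresholds.

Several tools come from earlier work. We use the one-inclusion predictor of Haussler, Littlestone and Warmuth (1994), the VCL game of Bousquet et al. (2021), and the weighted majority algorithm of Littlestone and Warmuth (1994). Lemma 12 is related to the use of boosting for sample compression (Moran and Yehudayoff, 2016; Montasser, Hanneke and Srebro, 2019; Alon et al., 2021). For total VC classes, bounded compression would give a version of it with exponential dependence on the dimension. However, the VCL game produces partial classes, for which bounded compression can fail (Alon et al., 2021).

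Our main lower bound borrows the breadth-first traversal of Hanneke and Wang (2024) and the indifference property of Bousquet et al. (2023). Section 5 hides one coordinate among many noisy ones, an idea used for i.i.d. learning by Dudley et al. (1994).

## 2 Preliminaries and Main Results

This section gives the definitions and states the results. Proofs that are only sketched in later sections appear in full in Appendix A.

**Model Setting.** The instance space $\mathcal X$ is a separable metrizable space with its Borel $\sigma$-algebra, and $\mathcal H$ is a non-empty class of measurable functions $\mathcal X\to\{0,1\}$. Like Hanneke and Wang (2024), we impose the standard measurability assumptions of Bousquet et al. (2021). Rules may be universally measurable. Logarithms are in base 2.

Let $\mathbb X^0=\mathbb X=(X_t)_{t\ge1}$ be the actual instance process. Let $\mathbb X^1,\mathbb X^2,\dots$ be independent copies of it, called *simulated trajectories*. No assumption is made on the dependence within a trajectory.

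**Definition 1.** A non-random measurable function $f$ is a *target* for $\mathcal H$ and $\mathbb X$ if, almost surely, every finite subset of $\{(X^i_t,f(X^i_t)):i\ge0,\ t\ge1\}$ is consistent with some concept in $\mathcal H$.

Every $f\in\mathcal H$ is a target, and so is every measurable pointwise limit of concepts. Hanneke and Wang work with a larger family $\mathrm R(\mathcal H,\mathbb X)$, in which only one trajectory at a time has to be realizable. Example 2 shows that no number of simulated trajectories is enough for that family, even for thresholds.

**Definition 2.** A *budget* is a nondecreasing function $N$ from the positive integers to the positive integers. A *rule with budget $N$* predicts
$$\hat Y_t=\mathcal A_t\big(X_{<t},Y_{<t},X_t;\ \mathbb X^1,\dots,\mathbb X^{N(t)}\big).$$
Its number of mistakes is $M_t=\sum_{s\le t}\mathbb I[\hat Y_s\ne Y_s]$.

The simulated trajectories are never labeled. The budget counts trajectories, and the rule may read each one as far as it likes. Our lower bounds hold even if it reads them in full and uses private randomness.

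As in Hanneke and Wang (2024), a process *admits universal online learning* if some rule designed for it, using no simulated trajectories, has $M_t=o(t)$ almost surely for every labeling in $\mathrm R(\mathcal H,\mathbb X)$.

**Definition 3.** A budget $N$ is *sufficient* for $\mathcal H$ if one rule with budget $N$ has $M_t=o(t)$ almost surely, for every process that admits universal online learning and every target. It is *sufficient at rate $\phi$* if the same holds with $\limsup_t M_t/\phi(t)<\infty$ in place of $M_t=o(t)$.

**Definition 4** (Bousquet et al., 2021). In an *infinite Littlestone tree*, each node carries an instance and has one child for each of its two labels. In an *infinite VCL tree*, each node at depth $k-1$ carries $k$ instances and has one child for each of their $2^k$ labelings. In both cases, every finite path from the root must be consistent with a concept in $\mathcal H$.

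If $\mathcal H$ has no infinite VCL tree, then every process admits universal online learning (Hanneke and Wang, 2024, Theorem 9). In that case, Definition 3 ranges over all processes.

Let $\tau_0=1$ and $\tau_{r+1}=2^{\tau_r}$, and let $\log^*t=\min\{r:\tau_r\ge t\}$. Our main result is the following.

**Theorem 5.** *Let $\mathcal H$ have an infinite Littlestone tree and no infinite VCL tree. A budget $N$ is sufficient for $\mathcal H$ if and only if*
$$\sum_{r\ge0}\frac1{N(\tau_r)}<\infty. \tag{1}$$
*If (1) holds, one rule achieves $M_t=O(\sqrt t)$ almost surely. If (1) fails, then for every rule with budget $N$ there are a process and a target with $\limsup_t M_t/t\ge1/8$ almost surely.*

Next, we describe the tradeoff between trajectories and mistakes. A *rate* is a nondecreasing, positive integer-valued function $\phi$ with $\phi(t)\ge\log t$ and $\phi(t)=o(t)$. Given a rate, define
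$$F(t)=t\,2^{\phi(t)},\qquad T_0=2,\qquad T_{r+1}=F(T_r). \tag{2}$$
The function $F$ is nondecreasing, and $F(t)\ge t^2$.

**Theorem 6.** *Let $\mathcal H$ have an infinite Littlestone tree and no infinite VCL tree, and let $\phi$ be a rate. A budget $N$ is sufficient at rate $\phi$ if and only if $\sum_r1/N(T_r)<\infty$.*

The same arguments give a finite-horizon result.

**Theorem 7.** *Let $d,n,T$ be positive integers, and give the learner $n$ simulated trajectories.*

1. *For every class of VC dimension $d$, there is a rule such that, under every process and target,*
$$\Pr\big[M_T>28(d+1)\log(4nT)\big]\le\frac{4(d+1)}{n+1}.$$
2. *There is a class of VC dimension $d$ such that, whenever $d$ divides $T$, every rule has a process and a target in the class with*
$$\Pr\Big[M_T\ge\frac T{2d}\Big]\ge\frac12\Big(1-e^{-d/(e(n+1))}\Big).$$

Thus, for $\delta\le1/4$ and large $T$, a logarithmic mistake bound with confidence $1-\delta$ requires $n+1=\Theta(d/\delta)$ in the worst case. This number does not grow with the horizon.

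Finally, the assumption on VCL trees cannot be dropped.

**Theorem 8.** *There is a class on a countable instance space for which no budget is sufficient, even if the rule is also given the whole sequence $\mathbb X^0$ before round one.*

## 3 Examples

We first evaluate the two series tests for familiar classes.

**Example 1.** Thresholds on $\mathbb R$ and halfspaces in $\mathbb R^d$ have finite VC dimension and an infinite Littlestone tree, so Theorems 5 and 6 apply. For $\phi(t)=\max\{1,\lceil\log t\rceil\}$, we have $T_r=2^{2^r}$. For the square of this rate, $a_r=\log T_r$ satisfies $a_{r+1}=a_r+a_r^2$, so $\log\log\log T_r=r+O(1)$. This gives the following table.

| Almost sure mistake bound | Too few trajectories | Enough, for every $\varepsilon>0$ |
|---|---|---|
| $O(\log t)$ | $\log\log t$ | $(\log\log t)^{1+\varepsilon}$ |
| $O(\log^2t)$ | $\log\log\log t$ | $(\log\log\log t)^{1+\varepsilon}$ |
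| $O(\sqrt t)$, or just $o(t)$ | $\log^*t$ | $(\log^*t)^{1+\varepsilon}$ |

In the first row, the rule reads only $O(t^2)$ entries of each trajectory by round $t$. It attains the rate that is optimal for a learner who knows the actual instance sequence in advance.

The next example explains why Definition 1 asks for realizability on all trajectories together.

**Example 2.** Let $\mathcal H=\{x\mapsto\mathbb I[x\ge a]:a\in\mathbb R\}$, and fix a rule with any budget $N$. Let $f$ assign independent fair bits to the rationals, and let it be zero elsewhere.

Given $f$, define a process that starts with the interval $(0,1)$. In round $t$, it divides the current interval into $2^tN(t)$ equal open pieces, chooses one uniformly, and presents its midpoint as $X_t$. The new interval is the open left half of that piece if $f(X_t)=1$, and the open right half otherwise. Every threshold in the new interval agrees with all labels so far. Hence this labeling belongs to $\mathrm R(\mathcal H,\mathbb X)$.

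Another trajectory contains $X_t$ only if it chooses the same piece in round $t$. So, with probability at least $1-2^{-t}$, no available trajectory contains $X_t$. On that event, flipping $f(X_t)$ changes neither the event nor anything the learner has seen. The mistake probability in round $t$ is therefore at least $(1-2^{-t})/2$. By the reverse Fatou lemma, some fixed $f$ has $\limsup_t M_t/t\ge1/2$ with positive probability.

## 4 Sufficient and Necessary Condition on the Number of Trajectories

In this section, we give the learning rule and then the matching lower bound.

A *pattern function of order $k$* is a map $g:\mathcal X^k\to\{0,1\}^k$. A collection of labeled instances *avoids* $g$ if $(y_1,\dots,y_k)\ne g(x_1,\dots,x_k)$ for all $(x_1,y_1),\dots,(x_k,y_k)$ in the collection, with repetitions allowed. We use two known results.

**Lemma 9** (Haussler, Littlestone and Warmuth, 1994). *If $C\subseteq\{0,1\}^m$ has VC dimension at most $d$, there are maps $A^C_1,\dots,A^C_m:\{0,1\}^{m-1}\to\{0,1\}$ such that every $y\in C$ has at most $d$ indices $a$ with $A^C_a(y_{-a})\ne y_a$. Here $y_{-a}$ is $y$ with coordinate $a$ deleted.*

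**Lemma 10** (Bousquet et al., 2021, Lemma 5.2). *If $\mathcal H$ has no infinite VCL tree, there are universally measurable maps $\eta_k:\mathcal X^1\times\dots\times\mathcal X^k\to\{0,1\}^k$ with the following property. For every sequence $(\xi_k)_{k\ge1}$ with $\xi_k\in\mathcal X^k$, there is a $k$ such that no concept labels $\xi_j$ by $\eta_j(\xi_1,\dots,\xi_j)$ for all $j\le k$.*

We now build experts from unlabeled data. Let $g$ have order $k$ and put $m=4k$. For $z\in\mathcal X^m$, let $C_g(z)\subseteq\{0,1\}^m$ be the set of labelings of $z$ that avoid $g$. Its VC dimension is less than $k$. Fix the maps of Lemma 9 once for each possible set, and let them be zero for the empty set.

Given a finite list $Z$ of instances, choose a position $a\in\{1,\dots,m\}$, entries $z_b$ of $Z$ for $b\ne a$, and any bits $y_{-a}$. These choices define the expert
$$x\longmapsto A_a^{C_g(z_1,\dots,z_{a-1},x,z_{a+1},\dots,z_m)}(y_{-a}).$$
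Let $W(g,Z)$ be the family of all these experts, indexed by the choices. Then
$$|W(g,Z)|=m(2|Z|)^{m-1}\le(4|Z|)^{4k}. \tag{3}$$

**Definition 11.** A family of experts *covers* a finite labeled sequence if, for every non-empty set $I$ of positions in the sequence, some expert in the family errs on at most $|I|/4$ of those positions.

The following lemma is the main step of the upper bound. Its conclusion does not depend on the lengths of the sequences.

**Lemma 12.** *Let $B_0,\dots,B_n$ be finite labeled sequences whose union avoids a pattern function $g$ of order $k$. Let $Z_{-i}$ list the instances of all the sequences other than $B_i$. Then $W(g,Z_{-i})$ fails to cover $B_i$ for fewer than $4k$ indices $i$.*

*Proof.* Suppose it fails for distinct indices $i_1,\dots,i_m$, where $m=4k$. For each $a$, choose a non-empty set $I_a$ of positions in $B_{i_a}$ on which every expert of $W(g,Z_{-i_a})$ has error fraction greater than $1/4$. Independently for each $a$, let $(z_a,y_a)$ be the example at a uniformly random position of $I_a$.

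Condition on all the draws except the $a$-th. Then $z_a\mapsto A_a^{C_g(z)}(y_{-a})$ is an expert in $W(g,Z_{-i_a})$, so it errs with probability greater than $1/4$. Summing over $a$ gives
$$\mathbb E\sum_{a=1}^m\mathbb I\big[A_a^{C_g(z)}(y_{-a})\ne y_a\big]>k.$$
However, $y\in C_g(z)$ always holds, so Lemma 9 bounds the sum by $k-1$. This is a contradiction. ∎

The *conservative weighted majority* algorithm predicts by a weighted vote of its experts. After a mistake, it halves the weight of every expert that was wrong. After a correct prediction, it changes nothing.

**Lemma 13.** *Suppose the initial weights sum to at most one, and a sequence is covered by a subfamily of experts that each have initial weight at least $w>0$. Then conservative weighted majority makes at most $7\log(1/w)$ mistakes when run on the sequence or on any subsequence.*

*Proof.* Suppose it makes $M\ge1$ mistakes. Each mistake multiplies the total weight by at most $3/4$. By Definition 11, applied to the set of mistake positions, some expert of the subfamily is halved at most $M/4$ times. Hence $w2^{-M/4}\le(3/4)^M$. The claim follows because $\log(4/3)-1/4>1/7$. ∎

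It remains to find a pattern function without using labels. A *script of order $k$* is a list of $k-1$ tuples, of lengths $1,\dots,k-1$, whose entries are index pairs $(i,t)$ with $i,t\ge1$. The empty script has order one. Replacing each pair $(i,t)$ in a script $\sigma$ by $X^i_t$ gives tuples $\xi_1,\dots,\xi_{k-1}$, and we set
$$g_\sigma=\eta_k(\xi_1,\dots,\xi_{k-1},\cdot).$$
There are countably many scripts. Fix an enumeration $\sigma_1,\sigma_2,\dots$ of them.

> **Algorithm 1: Learning from unlabeled trajectories**
>
> **Input:** a budget $N$ and a rate $\phi$, with $T_r$ as in (2).
>
> Predict $0$ in round one. Then, for stages $r=0,1,2,\dots$:
>
> 1. Set $n_r=\min\{N(T_r),T_r\}$. Let $Z_r$ list the instances $X^i_t$ with $1\le i\le n_r$ and $t\le T_{r+1}$.
> 2. For each $j\le r$ such that all index pairs of $\sigma_j$ lie in this range, divide a total weight of $2^{-j}$ equally among the experts in $W(g_{\sigma_j},Z_r)$.
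> 3. In rounds $T_r\le t<T_{r+1}$, run conservative weighted majority with these initial weights. Predict $0$ if there is a tie or there are no experts.

**Lemma 14.** *If $\mathcal H$ has no infinite VCL tree and $\sum_r1/N(T_r)<\infty$, then Algorithm 1 has $M_t=O(\phi(t))$ almost surely, for every process and every target.*

*Proof sketch.* Some script gives a pattern function that the target avoids on all trajectories. The actual trajectory is exchangeable with those that the script does not use. By Lemma 12, it is uncovered in stage $r$ with probability $O(1/n_r)$. These probabilities are summable, so Lemma 13 applies in all but finitely many stages. ∎

### 4.1 The Matching Lower Bound

The difficulty in the lower bound is that the learner can read the distant future of a trajectory. If the process follows only the target's branch of a Littlestone tree, then one deep node reveals all the earlier labels. We therefore make the process behave in the same way at every node, whether or not the target passes through it.

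A *schedule* consists of finitely many initial rounds followed by consecutive blocks of rounds. There is one block for each node of an infinite rooted tree, in breadth-first order. A node $u$ whose block has length $\ell_u$ has children $uw$ for $w\in\{0,1\}^{\ell_u}$. We require $\ell_u\ge\max\{r,1\}$ at depth $r$, and we write $S_r$ for the last round of the last block at depth $r$.

**Lemma 15.** *Let $\mathcal H$ have an infinite Littlestone tree, and suppose a schedule satisfies $\sum_r1/N(S_r)=\infty$. For every rule with budget $N$, there are a process and a target such that, almost surely, the rule errs in at least a quarter of the rounds of infinitely many blocks.*

*Proof sketch.* Each node receives a secret random pointer to one of its children, and the target follows the pointers from the root. A trajectory reveals a pointer at depth $r$, one bit per round, with probability $1/(N(S_r)+1)$. Infinitely often, a pointer on the target's branch is revealed in the actual trajectory and in no available simulated one. Its bits are then fair coins for the learner. ∎

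Theorems 5 and 6 follow by choosing schedules in which the blocks are long enough and $S_r$ grows slowly enough.

## 5 Concept Classes with an Infinite VCL Tree

In this section, we describe the class in Theorem 8. Let $\mathcal X$ be the countable set of Boolean functions on $\{0,1\}^{\mathbb N}$ that depend on finitely many variables, with the discrete topology. The concepts are the truth assignments:
$$\mathcal H_{\rm eval}=\{h_a:a\in\{0,1\}^{\mathbb N}\},\qquad h_a(x)=x(a).$$
This class shatters the infinite set of coordinate functions, so it has an infinite VCL tree.

*Proof sketch of Theorem 8.* Each block of rounds uses a fresh group of variables. One secret assignment to the group always produces a secret label string. Every other assignment usually produces zeros, but with small probability it produces a random string. A learner who knows the law therefore has only two likely strings to consider in each block. If the group is large enough, however, every string is produced in all the available trajectories by many assignments. The secret string cannot be told apart from these coincidences. ∎

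For this class, knowing the law is strictly more useful than knowing the entire future instance sequence.

## 6 Agnostic Case

In the agnostic case, rules are randomized and labels are arbitrary. The label $Y_t$ may depend on all the trajectories and on the earlier predictions, but not on the rule's random draws from round $t$ onward. A budget is *agnostically sufficient* if one rule with that budget satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{s\le t}\Big(\mathbb I[\hat Y_s\ne Y_s]-\mathbb I[f(X_s)\ne Y_s]\Big)\le0\quad\text{almost surely}$$
for every process, every target $f$ and every such label process.

**Theorem 16.** *Let $\mathcal H$ have an infinite Littlestone tree and no infinite VCL tree. A budget is agnostically sufficient if and only if it satisfies (1).*

*Proof sketch.* We use the expert construction of Ben-David, Pál and Shalev-Shwartz (2009), as Hanneke and Wang (2024) also do. The trajectories are unlabeled, so all the experts can share them. ∎

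## A Omitted Proofs

### A.1 Proof of Lemma 14

Fix a process and a target $f$. For the analysis, label all trajectories by $f$. For a script $\sigma$, let $G_\sigma$ be the event that the union of trajectories $1,2,\dots$ avoids $g_\sigma$. Let $G^+_\sigma\subseteq G_\sigma$ be the event that the union of trajectories $0,1,2,\dots$ avoids $g_\sigma$.

First, we show that almost surely some $G_\sigma$ holds. Work on the event in Definition 1, and start from the empty script. Whenever the simulated trajectories do not avoid $g_\sigma$, append to $\sigma$ the index pairs of a violating tuple. If this continued forever, we would obtain tuples $\xi_1,\xi_2,\dots$ such that $f$ labels each $\xi_j$ by $\eta_j(\xi_1,\dots,\xi_j)$. Every finite initial part of this labeled sequence is consistent with a concept, which contradicts Lemma 10.

Next, we add the actual trajectory. Fix a script $\sigma$ that uses only trajectories $1,\dots,q$. The sequence
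$$(\mathbb X^1,\dots,\mathbb X^q,\mathbb X^0,\mathbb X^{q+1},\dots)$$
has the same law as $(\mathbb X^1,\mathbb X^2,\dots)$, and it gives the same function $g_\sigma$. Hence $\Pr[G^+_\sigma]=\Pr[G_\sigma]$, and the two events differ by a null set. There are countably many scripts, so almost surely some $G^+_\sigma$ holds.

It now suffices to prove the mistake bound almost surely on $G^+_\sigma$, for one fixed script $\sigma=\sigma_j$. Let $k$ be its order, and let $q$ be as above. We have
$$\sum_r\frac1{n_r}\le\sum_r\frac1{N(T_r)}+\sum_r\frac1{T_r}<\infty.$$
In particular $n_r\to\infty$. So, for all large $r$, we have $n_r>q$ and the algorithm uses $\sigma$ in stage $r$.

For such an $r$, consider the labeled prefixes of length $T_{r+1}$ of trajectories $0,\dots,n_r$. Call trajectory $i$ *$r$-bad* if its prefix is not covered by the experts built from $g_\sigma$ and the other $n_r$ prefixes. On $G^+_\sigma$, Lemma 12 shows that fewer than $4k$ trajectories are $r$-bad.

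A permutation of trajectories $0,q+1,\dots,n_r$ preserves the joint law, the function $g_\sigma$ and the event $G^+_\sigma$. It permutes the bad indices accordingly. Therefore
$$\Pr\big[G^+_\sigma\text{ holds and trajectory }0\text{ is }r\text{-bad}\big]\le\frac{4k}{n_r-q+1}.$$
These bounds are summable. By the Borel–Cantelli lemma, almost surely on $G^+_\sigma$, the family $W(g_\sigma,Z_r)$ covers the actual prefix for all large $r$.

By (3) and Lemma 13, the number of mistakes in each such stage is at most
$$7\big(j+4k\log(4n_rT_{r+1})\big)=O(\log T_{r+1}),$$
where we used $n_r\le T_r$. Since $\log T_{r+1}\ge2\log T_r$, the total through stage $r$ is also $O(\log T_{r+1})$. The finitely many exceptional stages add a finite random constant. Finally, for $T_r\le t<T_{r+1}$,
$$\log T_{r+1}=\log T_r+\phi(T_r)\le2\phi(t).$$
Hence $M_t=O(\phi(t))$ almost surely. ∎

### A.2 Proof of Lemma 15

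We begin with a fact about Littlestone trees: if a class with an infinite Littlestone tree is divided into finitely many parts, then one of the parts has such a tree.

To see this, let $V_i$ be the set of nodes whose path from the root is consistent with a concept in part $i$. The sets $V_i$ cover the tree, and each is closed under taking ancestors. Suppose that no $V_i$ contains a node together with all of its descendants. Then we can move to a node outside $V_1$, from there down to a node outside $V_2$, and so on. We end at a node outside every $V_i$, which is impossible. So some $V_i$ contains a full subtree, and this subtree is an infinite Littlestone tree for part $i$.

**Assigning instances to the schedule.** Fix a point $x_*\in\mathcal X$. We process the nodes of the schedule in breadth-first order. When we reach a node $u$, it already has a class $\mathcal H_u$ with an infinite Littlestone tree. At the root, this class is $\mathcal H$. We then make three choices.

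1. Let $D_u$ be the finite set consisting of $x_*$ and all instances in the trees $L_{u'}$ chosen for earlier nodes $u'$. Using the fact above, choose $\mathcal H'_u\subseteq\mathcal H_u$ that has an infinite Littlestone tree and whose members all agree on $D_u$.
2. Let $L_u$ be the first $\ell_u$ levels of an infinite Littlestone tree for $\mathcal H'_u$.
3. For $w\in\{0,1\}^{\ell_u}$, let $\mathcal H_{uw}$ consist of the members of $\mathcal H'_u$ that are consistent with the path $w$ in $L_u$. This class again has an infinite Littlestone tree.

Let $D=\bigcup_uD_u$, which is a countable set.

**The process.** Let $v=(v_u)_u$ be a family of pointers, with $v_u\in\{0,1\}^{\ell_u}$. A trajectory presents $x_*$ in the initial rounds. Independently for each node $u$, of depth $r$, it makes the block of $u$ *active* with probability
$$p_r=\frac1{N(S_r)+1}.$$
An active block presents the $\ell_u$ instances along the path $v_u$ in $L_u$, in order. An inactive block repeats $x_*$.

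**The target.** Let $u_0$ be the root, and let $u_{r+1}=u_rv_{u_r}$. The classes $\mathcal H'_{u_r}$ decrease with $r$, and the sets $D_{u_r}$ increase to $D$. Define $f_v$ on $D_{u_r}$ as the common value of the members of $\mathcal H'_{u_r}$, and set $f_v=0$ outside $D$.

This function is well defined and measurable. On each finite subset of $D$ it agrees with a concept, so it is a target. It labels the instances along the path $v_{u_r}$ in $L_{u_r}$ by the bits of $v_{u_r}$.

**Counting mistakes.** Choose all pointers independently and uniformly. Let $E_r$ be the event that the block of $u_r$ is active in trajectory $0$ and inactive in trajectories $1,\dots,N(S_r)$. Given $v$, these events are independent, and
$$\Pr[E_r\mid v]=p_r(1-p_r)^{N(S_r)}\ge\frac{p_r}{e}\ge\frac1{2eN(S_r)}.$$
By the second Borel–Cantelli lemma, almost surely $E_r$ occurs infinitely often.

Fix a node $u$ of depth $r$. Condition on all activity indicators, on the rule's private randomness, and on all pointers except $v_u$. This determines whether the event $\{u_r=u\}\cap E_r$ holds. Suppose that it does. Then:

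- The trajectories $1,\dots,N(S_r)$ are completely determined, because the block of $u$ is inactive in each of them.
- The actual instances before this block are determined, and they lie in $D_u$. Their labels are the common values of $\mathcal H'_u$, so they are also determined.
- Within the block, the $j$-th actual instance is a function of the first $j-1$ bits of $v_u$, and its label is the $j$-th bit.

The pointer $v_u$ is still uniform. Hence the number of mistakes in the block has law $\mathrm{Bin}(\ell_u,1/2)$. By Hoeffding's inequality, it is less than $\ell_u/4$ with probability at most $e^{-\ell_u/8}\le e^{-r/8}$. Summing over the disjoint events $\{u_r=u\}$ gives
$$\Pr\big[E_r\text{ holds and the block of }u_r\text{ has fewer than }\ell_{u_r}/4\text{ mistakes}\big]\le e^{-r/8}.$$
By the first Borel–Cantelli lemma, this happens for only finitely many $r$. So the conclusion of the lemma holds almost surely when $v$ is random. By Fubini's theorem, it holds almost surely for almost every fixed $v$. ∎

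### A.3 Proof of Theorem 5

Suppose that (1) holds, and take $\phi(t)=\lceil\log t\rceil+\lceil\sqrt t\rceil$. Then $F(F(t))\ge F(t^2)\ge2^t$, so $T_{2r}\ge\tau_r$ by induction. Since $N$ is nondecreasing,
$$\sum_r\frac1{N(T_r)}\le2\sum_r\frac1{N(\tau_r)}<\infty.$$
Lemma 14 gives $M_t=O(\sqrt t)$ almost surely.

Now suppose that (1) fails. Use the schedule with one initial round in which the block following round $s$ is $(s,2s]$. There are at least $2^r-1$ nodes of depth less than $r$. So the blocks at depth $r$ have length at least $2^r$, and this is a valid schedule.

The number of nodes at depth $r+1$ is
$$\sum_{u\text{ at depth }r}2^{\ell_u}\le\prod_{u\text{ at depth }r}2^{\ell_u}\le2^{S_r}.$$
Each of their blocks doubles the elapsed time, so
$$S_{r+1}\le S_r\,2^{2^{S_r}}\le2^{2^{2^{S_r}}}.$$
As $S_0=2=\tau_1$, we get $S_r\le\tau_{3r+1}$. Therefore
$$\sum_r\frac1{N(S_r)}\ge\sum_r\frac1{N(\tau_{3r+1})}\ge\frac13\sum_{i\ge1}\frac1{N(\tau_i)}=\infty.$$
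By Lemma 15, there are a process and a target for which, almost surely, $M_{2s}\ge s/4$ for infinitely many $s$. ∎

### A.4 Proof of Theorem 6

Sufficiency is Lemma 14. For necessity, suppose that $\sum_r1/N(T_r)=\infty$, and write $F^{(i)}$ for the $i$-fold iterate of $F$. For all integers $s\ge2$ and $c\ge1$,
$$\sum_{j\ge0}\frac1{N(F^{(cj)}(s))}=\infty. \tag{4}$$
Indeed, $s\le T_i$ for some $i$, so $F^{(cj)}(s)\le T_{i+cj}$. A divergent series with nonincreasing positive terms diverges along every arithmetic progression.

**Blocks of a prescribed length.** For each integer $K\ge1$, choose $s_K\ge2K$ such that $K\phi(2s)\le s$ for all $s\ge s_K$. This is possible because $\phi(t)=o(t)$.

The *$K$-block* following a round $s\ge s_K$ is $(s,s']$, where $s'$ is the least integer with $s'-s\ge K\phi(s')$. Then $s<s'\le2s$. By minimality, $s'-1-s<K\phi(s'-1)\le K\phi(s')$. Since $\phi$ is integer-valued, it follows that
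$$s'-s=K\phi(s'). \tag{5}$$

**Growth from one depth to the next.** Suppose that depths $r$ and $r+1$ both use $K$-blocks. We claim that
$$S_{r+1}\le F^{(2K+2)}(S_r). \tag{6}$$
Let $n$ be the number of nodes at depth $r+1$. There are at most $S_r$ nodes at depth $r$, so (5) gives
$$n\le S_r2^{K\phi(S_r)}\le F(S_r)^K.$$
Put $B=S_r+Kn^2$. There are two cases.

- Suppose $\phi(B)\le n$. Whenever $s+Kn\le B$, the $K$-block following $s$ has length at most $Kn$, because $Kn\ge K\phi(s+Kn)$. By induction over the $n$ blocks, $S_{r+1}\le B$.
- Suppose $\phi(B)>n$. Each block at most doubles the elapsed time, so $S_{r+1}\le S_r2^n\le B2^{\phi(B)}=F(B)$.

In both cases, $S_{r+1}\le F(B)$. Since $F(S_r)\ge S_r\ge K+1$ and $F(t)\ge t^2$, we also have
$$B\le(K+1)F(S_r)^{2K}\le F(S_r)^{2K+1}\le F^{(2K+1)}(S_r).$$
This proves (6).

**The schedule.** Begin with $s_1$ initial rounds and $K=1$. Use $K$-blocks for successive depths until those depths have contributed at least one to $\sum_r1/N(S_r)$ and the elapsed time is at least $s_{K+1}$. By (4) and (6), this happens after finitely many depths. Then replace $K$ by $K+1$ and continue.

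A block at depth $r$ ends at a round $s'\ge2^r$. By (5), its length is at least $\phi(s')\ge\max\{r,1\}$, so this is a valid schedule. It satisfies $\sum_r1/N(S_r)=\infty$, and $K$ tends to infinity along it.

By Lemma 15 and (5), every rule has a process and a target for which, almost surely, $M_{s'}\ge K\phi(s')/4$ at the ends of infinitely many blocks. Hence $\limsup_tM_t/\phi(t)=\infty$ almost surely. ∎

### A.5 Proof of Theorem 7

For part 1, put $k=d+1$. Let $g(x_1,\dots,x_k)$ be the lexicographically first labeling of $x_1,\dots,x_k$ that no concept realizes. Almost surely, the union of the labeled trajectories avoids $g$.

Let $Z$ list the first $T$ instances of each of the $n$ simulated trajectories. By Lemma 12 and exchangeability, $W(g,Z)$ fails to cover the first $T$ actual examples with probability at most $4k/(n+1)$. When it covers them, conservative weighted majority with uniform weights makes at most $28k\log(4nT)$ mistakes, by (3) and Lemma 13.

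For part 2, let $\mathcal X=\{1,\dots,d\}\times[0,1]$, and let $h_\theta(j,x)=\mathbb I[x\ge\theta_j]$ for $\theta\in[0,1]^d$. This class has VC dimension $d$. Choose $\theta$ uniformly, and divide the $T$ rounds into $d$ equal blocks. In each trajectory, block $j$ is active with probability $1/(n+1)$, independently of the other blocks. An active block presents the successive points of a bisection search for $\theta_j$ in $\{j\}\times[0,1]$. An inactive block repeats $(j,1)$.

Each block is active in the actual trajectory alone with probability at least $1/(e(n+1))$. So some block has this property with probability at least $1-e^{-d/(e(n+1))}$. Condition on the activity indicators, let $j$ be the first such block, and condition also on the other coordinates of $\theta$.

Nothing the learner sees before block $j$ depends on $\theta_j$. Each label in the block is a fair bit given everything seen before it. The number of mistakes in the block therefore has law $\mathrm{Bin}(T/d,1/2)$, and it is at least $T/(2d)$ with probability at least $1/2$. Averaging over $\theta$ gives a fixed $\theta$ with the stated bound. ∎

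### A.6 Proof of Theorem 8

Fix a budget $N$ and a rule with that budget which also sees all of $\mathbb X^0$.

**The process.** Round one presents the constant function $0$. For $r\ge1$, block $r$ is $(2^{r-1},2^r]$, and its length is $\ell_r=2^{r-1}$. Define a distribution on $\{0,1\}^{\ell_r}$ by
$$Q_r=(1-2^{-r})\,\delta_{\mathbf 0}+2^{-r}\,\mathrm{Unif}\big(\{0,1\}^{\ell_r}\big).$$
Every string has probability at least $q_r=2^{-r-\ell_r}$ under $Q_r$. Put $n_r=N(2^r)+1$, and choose a power of two $m_r\ge16q_r^{-n_r}$. Reserve a fresh group of $\log m_r$ variables for block $r$, and number the assignments to this group by $1,\dots,m_r$.

The law has parameters $v_r\in\{1,\dots,m_r\}$ and $w_r\in\{0,1\}^{\ell_r}$. Independently for each block, a trajectory draws an $m_r\times\ell_r$ binary matrix. Row $v_r$ equals $w_r$, and the other rows are independent with law $Q_r$. Column $j$ is the truth table of a function of the reserved variables. This function is the $j$-th instance of the block.

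Finally, independently in each round $t$, with probability $2^{-t}$ the instance is replaced by a draw from a fixed distribution of full support on $\mathcal X$.

**The process admits universal online learning.** Because of the replacements, every finite sequence of instances has positive probability of being an initial segment. So any $f$ that defines a labeling in $\mathrm R(\mathcal H_{\rm eval},\mathbb X)$ agrees with a concept on every finite subset of $\mathcal X$. By compactness of $\{0,1\}^{\mathbb N}$, we have $f=h_a$ for a fixed assignment $a$.

In block $r$, the assignment $a$ selects a fixed row. This row lies outside $\{\mathbf0,w_r\}$ with probability at most $2^{-r}$. By the Borel–Cantelli lemma, almost surely all but finitely many blocks contain no replacement and have label string $\mathbf0$ or $w_r$.

Consider the rule that follows $w_r$ in block $r$ until its first mistake there, and predicts $0$ for the rest of the block. It eventually makes at most one mistake per block, so it is consistent.

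**The given rule fails.** Choose all $v_r$ and $w_r$ independently and uniformly. Let the target be $h_a$, where $a$ restricts to assignment $v_r$ on group $r$ for each $r$. Let $G$ be the event that the actual trajectory has no replacements. It has positive probability, and it is independent of the parameters and the matrices. On $G$, the label string of block $r$ is $w_r$.

During block $r$, the rule has access to at most the $n_r$ matrices that trajectories $0,\dots,N(2^r)$ drew for this block. Let $P_w$ be their joint law given $w_r=w$, with $v_r$ averaged out. Let $P_*$ be the law under which all their rows are independent with law $Q_r$. Then
$$\frac{dP_w}{dP_*}=\frac1{m_r}\sum_{c=1}^{m_r}\frac{\mathbb I[\text{row }c\text{ equals }w\text{ in all }n_r\text{ matrices}]}{Q_r(w)^{n_r}}.$$
Under $P_*$, this is an average of $m_r$ independent variables with mean one. Its variance is at most $1/(m_rq_r^{n_r})\le1/16$. By the Cauchy–Schwarz inequality, the total variation distance between $P_w$ and $P_*$ is at most $1/8$.

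On $G$, the fraction of mistakes in block $r$ is a function of $w_r$, these matrices, and variables independent of both. If the matrices had law $P_*$ independently of $w_r$, this fraction would have expectation $1/2$. Its actual expectation is therefore at least $3/8$, which gives
$$\mathbb E\big[M_{2^r}/2^r\mid G\big]\ge\frac3{16}\quad\text{for every }r.$$
By the reverse Fatou lemma, $\mathbb E[\limsup_tM_t/t\mid G]\ge3/16$. Hence, for some fixed parameters, $\limsup_tM_t/t\ge3/16$ with positive probability. ∎

### A.7 Proof of Theorem 16

For necessity, take $Y_t=f(X_t)$. The regret then equals $M_t$, and the lower bound of Theorem 5 applies to randomized rules.

For sufficiency, let $\mathcal A$ be the deterministic rule from Appendix A.3. For a finite set $J$ of rounds, define an expert by
$$\tilde y_t=\mathcal A_t\big(X_{<t},\tilde y_{<t},X_t;\ \mathbb X^1,\dots,\mathbb X^{N(t)}\big)\oplus\mathbb I[t\in J].$$
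In the epoch $(2^{j-1},2^j]$, run randomized exponential weights over the experts with $J\subseteq\{1,\dots,2^j\}$ and $|J|\le2^{2j/3}$. This rule has budget $N$. The number $E_j$ of these experts satisfies $\ln E_j=O(j2^{2j/3})$.

With learning rate $\lambda$, on every prefix of the epoch, the sum of the rule's conditional mistake probabilities exceeds the loss of any expert by at most $(\ln E_j)/\lambda+\lambda2^j/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\lambda=2^{-j/6}$, this excess is $O(j2^{5j/6})$.

Fix a target $f$. On the labels $f(X_t)$, the rule $\mathcal A$ almost surely makes $O(2^{j/2})$ mistakes by round $2^j$. So, for all large $j$, its set of mistake rounds is one of the allowed sets $J$. By induction on $t$, the corresponding expert outputs $f(X_t)$ for all $t\le2^j$.

Summing over epochs, the conditional mistake probabilities through round $t$ exceed the loss of $f$ by at most $o(t)$, almost surely. The mistake indicators minus their conditional probabilities form a bounded martingale difference sequence. By Azuma's inequality and the Borel–Cantelli lemma, their sum is $o(t)$ almost surely. This proves the regret bound. ∎
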